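# A Short Proof of Generic Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pouly, Schneuwly and Kohlas showed that the standard architectures of local computation remain correct on a covering join tree whose nodes are not filled with neutral elements. We give a short proof of this result from two equations which describe the removal of a leaf. The first yields the collect algorithm and the Shenoy-Shafer architecture in every valuation algebra. The second yields the Lauritzen-Spiegelhalter and HUGIN architectures in separative algebras, in particular in regular ones, and the division-free architecture in idempotent algebras. As in the original result, the factors may be quotients with only partially defined marginals, provided that their combination belongs to the algebra and that the messages sent towards the root exist (for Shenoy-Shafer, towards the node considered). The proof does not track the domains arising during a run, and it does not reduce the architectures with division to the Shenoy-Shafer architecture.

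## 1 Introduction

Local computation obtains marginals of a combination of valuations by passing messages in a join tree. It goes back to (Lauritzen & Spiegelhalter, 1988) and was axiomatized in (Shenoy & Shafer, 1990). In the classical treatment, the factor on each node has the whole node label as its domain, which is arranged with neutral elements. The main result of (Pouly *et al.*, 2011) is that this filling is unnecessary, so that formalisms without neutral elements, such as Gaussian potentials, are covered too. The result consists of the collect theorem (their Theorem 1) and its counterparts for four architectures (their Theorems 3, 4, 5 and Section 5.3). We prove all five statements.

The original proof has two laborious parts. For the collect theorem, it follows the domain of every node through every step, establishes relations between these domains, and finally shows that the root has been filled. For division, it compares the Lauritzen-Spiegelhalter messages with those of Shenoy-Shafer. The latter must then be shown to exist, which takes three lemmas, a modified factorization and an order on the groups of a separative algebra. HUGIN is in turn simulated on an enlarged tree.

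This material also appears in (Pouly & Kohlas, 2011), to which (Roca-Lacostena *et al.*, 2015) refer for the proofs. Related results hold for functions (Kask *et al.*, 2005) and for algebras with a transport operation (Kohlas, 2017). We know of no different proof in the generality considered here.

Two observations remove the laborious parts. First, marginalization can be extended to arbitrary sets of variables, and it then obeys two laws which need only upper bounds on domains. One can therefore reason with the fixed node labels, and unfilled nodes cost no additional step. Second, the outward phase can be justified by marginalizing an equation for the *whole* combination. All marginals of this valuation exist, so no further question of existence arises. Of division we need only two elementary properties.

The ingredients have a history. Induction by removing a leaf is the method of (Shenoy & Shafer, 1990) and also underlies the original collect proof. Marginalizing to a set not contained in the domain is a familiar convention for concrete potentials, see e.g. (Madsen & Nilsson, 2001). The two laws are modelled on those of domain-free algebras (Shafer, 1991; Kohlas, 2003). Splitting off a conditional at a leaf is the idea behind the set chains of (Lauritzen & Spiegelhalter, 1988) and the continuers of (Shafer, 1996; Kohlas & Shenoy, 2000). Division in abstract semigroups of valuations was studied in (Lauritzen & Jensen, 1997). Our contribution is the direct argument which combines these ideas so that it applies to unfilled nodes and partial marginalization.

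Section 2 derives the two laws. Section 3 proves the collect theorem and treats the Shenoy-Shafer architecture. Section 4 states the two properties of division and verifies them, and Section 5 treats the remaining architectures. The only imported result is the construction of quotients in a separative algebra, which is needed to state the theorems in that case. It is recalled in Section 4.1 and says nothing about trees or messages.

## 2 Valuation Algebra

### 2.1 Axiomatic

Let $r$ be a finite set of variables. A *valuation algebra* is a set $\Phi$ with a labeling $d(\phi)\subseteq r$, a combination $\phi\otimes\psi$ and a marginalization $\phi^{\downarrow x}$, defined for $x\subseteq d(\phi)$, subject to the following axioms.

- (A1) Combination is associative and commutative.
- (A2) $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.
- (A3) $d(\phi^{\downarrow x})=x$.
- (A4) $(\phi^{\downarrow y})^{\downarrow x}=\phi^{\downarrow x}$ if $x\subseteq y\subseteq d(\phi)$.
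- (A5) $(\chi\otimes\psi)^{\downarrow z}=\chi\otimes\psi^{\downarrow z\cap d(\psi)}$ if $d(\chi)\subseteq z\subseteq d(\chi)\cup d(\psi)$.
- (A6) $\phi^{\downarrow d(\phi)}=\phi$.

Quotients of valuations may lie outside $\Phi$ and lack some marginals. We therefore call $\Phi^*\supseteq\Phi$ an *extension* if labeling and combination extend to $\Phi^*$, and marginalization extends partially, in such a way that:

- (A1), (A2) and (A6) hold;
- (A3) holds whenever the marginal exists;
- whenever the right side of (A5) exists, the left side exists and equals it.

Throughout, $\Phi^*$ is an extension of $\Phi$. The ordinary case is $\Phi^*=\Phi$, where every existence hypothesis below holds automatically.

### 2.2 Marginalization to Arbitrary Sets

For any $x\subseteq r$ put

$$\pi_x(\psi)=\psi^{\downarrow x\cap d(\psi)},$$

provided that this marginal exists. Its domain is $x\cap d(\psi)$. It equals $\psi^{\downarrow x}$ if $x\subseteq d(\psi)$, and it equals $\psi$ if $d(\psi)\subseteq x$.

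**Lemma 1** *If $\phi\in\Phi$, then*

$$\pi_x(\pi_y(\phi))=\pi_{x\cap y}(\phi). \tag{2.1}$$

*If $\chi,\psi\in\Phi^*$, $d(\chi)\subseteq x$ and $\pi_x(\psi)$ exists, then $\pi_x(\chi\otimes\psi)$ exists and*

$$\pi_x(\chi\otimes\psi)=\chi\otimes\pi_x(\psi). \tag{2.2}$$

*Proof.* The first equation is (A4) for the sets $x\cap y\cap d(\phi)\subseteq y\cap d(\phi)$. The second is (A5) for $z=x\cap(d(\chi)\cup d(\psi))$, since $d(\chi)\subseteq z$ and $z\cap d(\psi)=x\cap d(\psi)$. □

### 2.3 The Identity Element

Nodes without a factor need a placeholder. Following (Pouly *et al.*, 2011), we adjoin to $\Phi$ and $\Phi^*$ a symbol $e$ with $d(e)=\emptyset$, $e^{\downarrow\emptyset}=e$ and $e\otimes\psi=\psi\otimes e=\psi$ for all $\psi$, including $e$. It is the value of an empty combination.

The arguments on trees use only (A1)–(A3), (A6) and Lemma 1, and these remain valid. The only case which is not immediate is (2.2) with $\psi=e$. It reads $\pi_x(\chi)=\chi$ for $d(\chi)\subseteq x$, which is (A6).

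## 3 Local Computation

### 3.1 Factorizations and Join Trees

A *join tree* is a tree with nodes $1,\dots,m$ and labels $\lambda(i)\subseteq r$ such that $\lambda(i)\cap\lambda(j)\subseteq\lambda(k)$ whenever $k$ lies on the path between $i$ and $j$. It *covers* a factorization

$$\phi=\psi_1\otimes\cdots\otimes\psi_m,\qquad \psi_i\in\Phi^*,\quad\phi\in\Phi, \tag{3.1}$$

if $d(\psi_i)\subseteq\lambda(i)$ for all $i$. Here $\psi_i$ is the combination of the given valuations assigned to node $i$, or $e$ if there are none. All statements about algorithms below refer to a factorization (3.1) and a join tree covering it.

The task is to compute the valuations $\pi_{\lambda(i)}(\phi)$. The original statements concern $\phi^{\downarrow\lambda(i)}$ and thus presuppose $\lambda(i)\subseteq d(\phi)$, in which case the two expressions agree. We do not need this assumption.

Choose any node as the root and number the nodes so that the numbers increase along each path to the root. Then the root is $m$, and each $i<m$ has a unique neighbor $ch(i)>i$, its *child*. We write $\sigma(i)=\lambda(i)\cap\lambda(ch(i))$.

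### 3.2 Collect Algorithm

The nodes are processed in increasing order. Each combines its factor with the messages it has received. Unless it is the root, it then sends its child the marginal on those variables of the result which belong to the child's label. The content $\eta_i$ of node $i$ and its message $\mu_i$ are thus

$$\eta_i=\psi_i\otimes\bigotimes_{k:\,ch(k)=i}\mu_k,\qquad \mu_i=\pi_{\lambda(ch(i))}(\eta_i). \tag{3.2}$$

These are Equations (3.4) and (3.5) of (Pouly *et al.*, 2011). We say that *collect works* if $\mu_1,\dots,\mu_{m-1}$ exist.

**Theorem 1** *If collect works, in particular if $\Phi^*=\Phi$, then the root ends with $\eta_m=\pi_{\lambda(m)}(\phi)$.*

*Proof.* We use induction on the number of nodes. For one node the claim is (A6). Otherwise node $1$ is a leaf and $\eta_1=\psi_1$. Put $u=\lambda(2)\cup\dots\cup\lambda(m)$. Every path from $1$ to another node contains $ch(1)$, so $\lambda(1)\cap u=\sigma(1)$. As $d(\psi_1)\subseteq\lambda(1)$, it follows that $\pi_u(\psi_1)=\mu_1$, and (2.2) gives

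$$\pi_u(\phi)=\mu_1\otimes\psi_2\otimes\cdots\otimes\psi_m. \tag{3.3}$$

Delete node $1$ and combine $\mu_1$ into the factor of $ch(1)$. By (3.3), this *reduced tree* covers a factorization of $\pi_u(\phi)\in\Phi$. By (3.2), its nodes have the same contents and messages as before. The induction hypothesis and (2.1) yield $\eta_m=\pi_{\lambda(m)}(\pi_u(\phi))=\pi_{\lambda(m)}(\phi)$. □

### 3.3 Shenoy-Shafer Architecture

Here messages travel in both directions of every edge. With $ne(i)$ denoting the set of neighbors of $i$, they are

$$\mu_{i\to j}=\pi_{\lambda(j)}\Big(\psi_i\otimes\bigotimes_{k\in ne(i),\,k\ne j}\mu_{k\to i}\Big). \tag{3.4}$$

**Theorem 2** *If all messages directed towards node $i$ exist, in particular if $\Phi^*=\Phi$, then*

$$\psi_i\otimes\bigotimes_{k\in ne(i)}\mu_{k\to i}=\pi_{\lambda(i)}(\phi).$$

*Proof.* Take $i$ as the root. On the edges directed towards it, recursion (3.4) is recursion (3.2). The left side is therefore the content of the root, and Theorem 1 applies. □

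## 4 Division in Valuation Algebras

We say that $\mu$ *divides* $\psi$ if $\psi=\mu\otimes\chi$ for some $\chi\in\Phi^*$. This relation is transitive.

**Definition 1** *The extension $\Phi^*$ has* division *if an element $\mu^{-1}\in\Phi^*$ is assigned to each $\mu\in\Phi^*$, and*

- (D1) *$\mu\otimes\mu^{-1}\otimes\mu=\mu$ for all $\mu\in\Phi^*$;*
- (D2) *every marginal of a valuation $\phi\in\Phi$ divides $\phi$.*

Adjoining $e$ preserves both properties, with $e^{-1}=e$. From (D1) and (A2) we get $d(\mu^{-1})\subseteq d(\mu)$. Combining (D1) with a further factor gives

$$\mu^{-1}\otimes\mu\otimes\psi=\psi\qquad\text{whenever }\mu\text{ divides }\psi. \tag{4.1}$$

We now check that the algebras considered in (Pouly *et al.*, 2011) fit this definition.

### 4.1 Separative Valuation Algebras

A valuation algebra is *separative* if it has a congruence $\equiv$ whose classes are cancellative semigroups and for which $\phi^{\downarrow t}\otimes\phi\equiv\phi$ whenever $t\subseteq d(\phi)$. Quotients and their marginals are defined by the following construction (Kohlas, 2003; Kohlas, 2016, Section 2).

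Each class is embedded into its group of quotients. The disjoint union $\Phi^*$ of these groups is a commutative semigroup containing $\Phi$, in which numerators and denominators are multiplied separately. The labeling is constant on each group and satisfies (A2). Every element has a *representation* $\alpha\otimes\beta^{-1}$ with $\alpha,\beta\in\Phi$ and $\alpha\otimes\beta\equiv\alpha$, and its domain is $d(\alpha)\supseteq d(\beta)$. Its marginal to $t$ is defined when some representation satisfies $d(\beta)\subseteq t\subseteq d(\alpha)$, by

$$(\alpha\otimes\beta^{-1})^{\downarrow t}=\alpha^{\downarrow t}\otimes\beta^{-1}.$$

This value is independent of the representation and extends the marginalization of $\Phi$.

The set $\Phi^*$ is an extension in our sense. Axioms (A3) and (A6) are read off the formula. For (A5), take representations $\chi=\alpha_1\otimes\beta_1^{-1}$ and $\psi=\alpha_2\otimes\beta_2^{-1}$ with $d(\beta_2)\subseteq z\cap d(\psi)$. Then $d(\beta_1\otimes\beta_2)\subseteq z$, and (A5) in $\Phi$ gives

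$$(\chi\otimes\psi)^{\downarrow z}=(\alpha_1\otimes\alpha_2)^{\downarrow z}\otimes(\beta_1\otimes\beta_2)^{-1}=\chi\otimes\psi^{\downarrow z\cap d(\psi)}.$$

Group inverses satisfy (D1). Property (D2) holds because $\phi^{\downarrow t}\otimes\phi$ lies in the same group as $\phi$ and hence divides it.

### 4.2 Regular Valuation Algebras

A valuation algebra is *regular* if for all $\phi$ and $t\subseteq d(\phi)$ there is a $\chi\in\Phi$ with domain $t$ and $\phi=\phi^{\downarrow t}\otimes\chi\otimes\phi$. Take $\Phi^*=\Phi$. The defining equation gives (D2), and for $t=d(\phi)$ it provides an inverse satisfying (D1). Any such inverse may be used, in particular the group inverse.

An *information algebra*, or idempotent valuation algebra, satisfies $\phi^{\downarrow t}\otimes\phi=\phi$ for all $t\subseteq d(\phi)$. This gives (D2) and $\mu\otimes\mu=\mu$. Hence (D1) holds with $\mu^{-1}=\mu$, and also with $\mu^{-1}=e$.

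## 5 Architectures using Division

All three remaining architectures evaluate the following formula.

**Lemma 2** *Suppose that $\Phi^*$ has division and that collect works. Then, for every $i<m$, the message $\mu_i$ divides $\phi$ and*

$$\pi_{\lambda(i)}(\phi)=\eta_i\otimes\mu_i^{-1}\otimes\pi_{\sigma(i)}(\phi). \tag{5.1}$$

*Proof.* We use the induction and the notation of Theorem 1. For one node there is nothing to prove.

Consider first $i=1$. By (3.3), $\mu_1$ divides $\pi_u(\phi)$, which divides $\phi$ by (D2). Hence (4.1) and (3.3) give

$$\phi=\mu_1^{-1}\otimes\mu_1\otimes\psi_1\otimes\cdots\otimes\psi_m=(\eta_1\otimes\mu_1^{-1})\otimes\pi_u(\phi). \tag{5.2}$$

Apply $\pi_{\lambda(1)}$. The factor in parentheses has its domain in $\lambda(1)$ and is left unchanged by (2.2). The other factor belongs to $\Phi$ and becomes $\pi_{\lambda(1)\cap u}(\phi)=\pi_{\sigma(1)}(\phi)$ by (2.1). This is (5.1).

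For $i>1$, the induction hypothesis for the reduced tree gives both claims with $\pi_u(\phi)$ in place of $\phi$. They carry over to $\phi$, because $\pi_u(\phi)$ divides $\phi$ and $\pi_x(\pi_u(\phi))=\pi_x(\phi)$ for $x\subseteq u$. □

### 5.1 Lauritzen-Spiegelhalter Architecture

The inward phase is the collect algorithm, except that each node $i<m$ replaces its content by $\eta_i\otimes\mu_i^{-1}$ after sending $\mu_i$. In the outward phase, for $i=m-1,\dots,1$, node $ch(i)$ applies $\pi_{\sigma(i)}$ to its content and sends the result to $i$. Node $i$ combines it into its own content.

**Theorem 3** *Suppose that $\Phi^*$ has division and that collect works. Then all messages of the Lauritzen-Spiegelhalter architecture exist, and every node $i$ ends with $\pi_{\lambda(i)}(\phi)$.*

*Proof.* The root is correct by Theorem 1. If $ch(i)$ holds $\pi_{\lambda(ch(i))}(\phi)\in\Phi$, its message to $i$ exists and equals $\pi_{\sigma(i)}(\phi)$ by (2.1). Node $i$ then holds the right side of (5.1). □

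Theorem 4 of (Pouly *et al.*, 2011) assumes that all Shenoy-Shafer messages exist. The collect messages are among them, so that theorem is included.

### 5.2 HUGIN Architecture

The inward phase is the collect algorithm, with each $\mu_i$ recorded in a *separator* between $i$ and $ch(i)$. In the outward phase, $ch(i)$ again sends the image $\tau_i$ of its content under $\pi_{\sigma(i)}$. The separator passes $\mu_i^{-1}\otimes\tau_i$ on to node $i$, which combines it into its content, and records $\tau_i$ in place of $\mu_i$.

**Theorem 4** *Suppose that $\Phi^*$ has division and that collect works. Then all HUGIN messages exist, every node $i$ ends with $\pi_{\lambda(i)}(\phi)$, and for $i<m$ the separator between $i$ and $ch(i)$ ends with $\pi_{\sigma(i)}(\phi)$.*

*Proof.* The root is correct by Theorem 1. If $ch(i)$ is correct, then $\tau_i=\pi_{\sigma(i)}(\phi)$ as before. Node $i$ obtains $\eta_i\otimes(\mu_i^{-1}\otimes\tau_i)$, which is again the right side of (5.1). □

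### 5.3 Local Computation in Information Algebras

**Corollary 1** *Let $\Phi^*=\Phi$ be an information algebra. If the collect algorithm is followed by the outward phase of Section 5.1, with no division performed, then every node $i$ ends with $\pi_{\lambda(i)}(\phi)$.*

*Proof.* Apply Theorem 3 with $\mu^{-1}=e$ for all $\mu$. □

### 5.4 Changing the Root

The proof of the main result is now complete. On their way to it, (Pouly *et al.*, 2011) also show that if collect works for one root, a modified factorization allows every root. We did not need this fact, but it follows from Lemma 2.

**Corollary 2** *Suppose that $\Phi^*$ has division and that collect works. Put $f_k=\mu_k\otimes\mu_k^{-1}$ and $\psi'_j=\psi_j\otimes\bigotimes_{k:\,ch(k)=j}f_k$. Then the $\psi'_j$ form a factorization of $\phi$ covered by the same tree, and all its Shenoy-Shafer messages exist. Hence Theorems 1–4 apply to it with any root.*

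*Proof.* We have $d(f_k)\subseteq\sigma(k)$. By (4.1) and Lemma 2, both $\mu_k$ and $\phi$ absorb $f_k$. So the new factors are covered, their combination is $\phi$, and the inward messages are still the $\mu_k$.

We show by descending induction that the message from $j=ch(i)$ to $i$ exists and equals $\nu_i=\mu_i^{-1}\otimes\pi_{\sigma(i)}(\phi)$. Put $\nu_m=e$. Let $\beta$ be the combination of $\psi'_j$ with the messages from the neighbors of $j$ other than $i$. Then $\beta\otimes\mu_i=\eta_j\otimes\nu_j=\pi_{\lambda(j)}(\phi)$, by Theorem 1 if $j=m$ and by (5.1) otherwise. Since $f_i$ is a factor of $\beta$, Equation (4.1) gives $\beta=\mu_i^{-1}\otimes\pi_{\lambda(j)}(\phi)$. By Lemma 1, $\pi_{\lambda(i)}(\beta)$ exists and equals $\nu_i$. □

## 6 Conclusion

Local computation on covering join trees rests on two equations at a leaf. Equation (3.3) says that sending the leaf's message marginalizes the whole combination to the remaining labels. Equation (5.2) says that, given division, the quotient left at the leaf restores the combination. The first accounts for the inward phase and the second for the outward phase. Neither depends on which variables of a label actually occur in the content of its node. Apart from the collect messages, they require only marginals of $\phi$ itself, which is why partial marginalization needs no separate treatment.
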